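# Exact Large Deviations of Many Principal Components for Tall Non-Gaussian Data Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M\times N$ matrices with i.i.d. bounded symmetric entries of unit variance and fourth moment below 3, such as random signs. The ratio $N/M$ tends to a small but fixed $c>0$, so the sample covariance spectrum typically has width of order $c^{1/2}$. We prove that a prescribed smooth spectrum of mean one and width $\delta$, with $c^{1/2}\le\delta\le\varepsilon c^{1/4}$, has probability $\exp[-N^2I+o(N^2)]$, where $I$ is exactly the energy of the Wishart Coulomb gas. Here $\varepsilon$ depends on the shape and on the entry law. In the corresponding range we obtain the exact rate for a fixed fraction of the principal components to explain an atypically large share of the variance. The exponent $1/4$ is optimal: when half of the components are kept, the Coulomb gas prediction fails at the scale $(c\ln(1/c))^{1/4}$.

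---

Principal Components Analysis (PCA) compresses a table $X$ of $M$ samples and $N$ features by keeping the $n$ leading eigenvectors of $W=X^TX/M$. If $\lambda_1\ge\dots\ge\lambda_N$ are the eigenvalues of $W$, its success is measured by the explained variance
$$\rho_n=\frac{\lambda_1+\dots+\lambda_n}{\lambda_1+\dots+\lambda_N}.$$
To judge an observed value, one must know how likely pure noise is to produce it. Majumdar and Vergassola [1] took up this question for the top eigenvalue of Gaussian noise. They computed the energy needed to pull one charge out of a Coulomb gas, and indicated how to treat $n\ll N$ charges.

Two common situations lie outside this picture. Compression often retains a fixed fraction of the components, so the relevant probabilities are exponentially small in $N^2$. Data are also often discrete, and then the eigenvalues do not form a Coulomb gas. Does the gas nevertheless give the right answer? We show that for tall matrices it does, exactly, for deviations far larger than the width of the typical spectrum. We also locate the scale at which it stops doing so.

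We first recall the Gaussian case. Let $N/M\to c\in(0,1)$ and $\mu_N=N^{-1}\sum_i\delta_{\lambda_i}$. For real Gaussian entries, $\mu_N$ obeys a large deviation principle at speed $N^2$ with the strictly convex rate [2]
$$I(\mu)=\frac1{2c}\int[\lambda-(1-c)\ln\lambda]\,d\mu-\frac12\iint\ln|\lambda-\lambda'|\,d\mu\,d\mu-\text{const}.\tag{1}$$
The lower bound at $\mu$ persists if all eigenvalues are required to lie in a compact interval of $(0,\infty)$ containing the support of $\mu$ in its interior. The rate vanishes at the Marchenko–Pastur (MP) law, supported on $[(1-\sqrt c)^2,(1+\sqrt c)^2]$. Gases with a macroscopic group of displaced charges were analyzed in [3].

For other entries, most exact results concern few eigenvalues. Guionnet and Husson [4] showed that the Gaussian rate of the top eigenvalue holds for sharp sub-Gaussian entries, including signs. For Wigner matrices, Cook, Ducatez and Guionnet [5] treated more general entries, and Husson and Ko [6] reached $o(N/\ln N)$ extreme eigenvalues. Extreme eigenvalues with $N\ll M$ were studied in [7].

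Large deviations of the whole spectrum are understood for tails heavier than Gaussian [8], and giant eigenvalues were treated in [9]. For light tails, a conjectural rate near the Gaussian ensemble was recently proposed in [10]. The closest precedent for our results is [11], where the high-temperature expansions of a binary and a spherical matrix model were found to agree to all orders. The regime below includes spectra with several cuts, far from the MP shape.

Throughout, the entries of $X$ are independent copies of a variable $\xi$ such that
$$\xi\text{ is symmetric},\qquad|\xi|\le K,\qquad\mathbb E\xi^2=1,\qquad\kappa:=\mathbb E\xi^4-3<0.\tag{2}$$
We take $K\ge2$. Examples are signs, uniform variables and standardized symmetric binomial variables. In all statements $c$ is fixed while $N\to\infty$.

**Theorem 1.** *Assume (2). Let $\nu$ be a probability measure of mean zero with a $C^\infty$ compactly supported density, and let $\nu_\delta$ be its image under $s\mapsto1+\delta s$. There is $\varepsilon>0$, depending only on $\nu$ and the law of $\xi$, such that for $c^{1/2}\le\delta\le\varepsilon c^{1/4}$,*
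$$\lim_{\eta\downarrow0}\lim_{N\to\infty}N^{-2}\ln\mathbb P\big(\mathrm{dist}(\mu_N,\nu_\delta)<\eta\big)=-I(\nu_\delta).$$
*Here dist metrizes weak convergence, and the inner limit may be either the upper or the lower one.*

For the explained variance, let $\Phi(\alpha,\rho)$ be the infimum of $I(\mu)$ over measures whose top fraction $\alpha$ carries a share at least $\rho$ of $\int\lambda\,d\mu$. Let $r_\alpha$ be the integral of $s$ over the top fraction $\alpha$ of the semicircle law on $[-2,2]$. When $n/N\to\alpha$, the typical value of $\rho_n$ is $\alpha+(r_\alpha+o(1))\sqrt c$ as $c\to0$.

**Theorem 2.** *Assume (2), let $n/N\to\alpha\in(0,1)$, and fix $r>r_\alpha$. There is $\varepsilon>0$, depending only on $\alpha$, $r$ and the law of $\xi$, such that for $rc^{1/2}\le\rho-\alpha\le\varepsilon c^{1/4}$,*
$$\lim_{N\to\infty}N^{-2}\ln\mathbb P(\rho_n\ge\rho)=-\Phi(\alpha,\rho).$$

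**Theorem 3.** *Assume (2), $n/N\to1/2$ and $c\le1/2$. There is $C_*$, depending only on the law of $\xi$, such that for $C_*(c\ln(1/c))^{1/4}\le\rho-\frac12\le1/C_*$,*
$$\liminf_{N\to\infty}N^{-2}\ln\mathbb P(\rho_n\ge\rho)>-\Phi(\tfrac12,\rho).$$

The exponent $1/4$ has a simple meaning. Correlating the features in pairs, with strength $\delta$, is cheaper for $\xi$ than for a Gaussian by an amount of order $MN\kappa^2\delta^4$. It also localizes the eigenvectors, which costs an entropy of order $N^2$, up to a logarithm. The two effects balance at $\delta^4\sim c$.

&nbsp;

Our starting point is a free energy. Let $\mathcal C_L$ be the set of smooth real functions $\varphi$ with $\varphi''(s)=\int e^{its}\,\widehat{\varphi''}(t)\,dt$ and
$$\|\varphi'\|_\infty+\int(1+|t|)^3|\widehat{\varphi''}(t)|\,dt\le L .$$
Put
$$H=\frac{W-1}\delta,\qquad F(H)=M\delta^2\,\mathrm{tr}\,\varphi(H),\qquad f(\lambda)=\frac{\delta^2}c\,\varphi\Big(\frac{\lambda-1}\delta\Big).$$
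Let $\mathcal J(m)=\sup_t[tm-\ln\mathbb Ee^{t\xi^2}]$, and let $\mathcal J_G(m)=(m-1-\ln m)/2$ be its Gaussian counterpart. If $\mu$ has mean $m$ and $\tilde\mu$ is its dilation to mean one, then (1) gives
$$I(\mu)=I(\tilde\mu)+\mathcal J_G(m)/c.\tag{3}$$
We define $I_\xi(\mu)=I(\tilde\mu)+\mathcal J(m)/c$.

**Proposition 4.** *Assume (2). For every $L$ there are $R$ and $\varepsilon>0$ such that, for $c^{1/2}\le\delta\le\varepsilon c^{1/4}$ and $\varphi\in\mathcal C_L$,*
$$\lim_{N\to\infty}N^{-2}\ln\mathbb Ee^{F}=\sup_\mu\Big[\int f\,d\mu-I_\xi(\mu)\Big].\tag{4}$$
*The supremum runs over probability measures with compact support in $(0,\infty)$, and it is attained by a measure on $[1-R\delta,1+R\delta]$. Under the law tilted by $e^F$, we have $\|H\|\le R$ with probability tending to one.*

We shall replace the rows, one at a time, by randomly rotated copies. A replacement is harmless when the eigenvectors of $H$ are delocalized. The main task is to prove delocalization under the tilted law, and this is where $\delta^4\ll c$ and $\kappa<0$ enter.

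Until Proposition 4 is proved, $c$ stands for $N/M$, and $\gamma=c/\delta$. For large $N$ we have $\gamma\le2\delta$, $\delta^4/c\le2\varepsilon^4$ and $\delta\le\varepsilon^2$. Constants $C$, and those in $O(\cdot)$, depend only on $L$ and the law $p$ of $\xi$. We take $\varepsilon$ small in terms of them.

Write $\tau=N^{-1}\mathrm{tr}$, $\|B\|$ for the operator norm, and $\|B\|_2^2=\tau(B^*B)$. The symbol $O_2$ denotes an error in $\|\cdot\|_2$. Vectors are identified with diagonal matrices where needed, and $B^\circ=\mathrm{diag}\,B-\tau(B)$.

We use three standard concentration bounds [12]. A 1-Lipschitz function $g$ satisfies $\mathbb Ee^{t(g-\mathbb Eg)}\le e^{at^2}$:

- with $a=C$, if $g$ is convex and the coordinates are independent and bounded by $K$;
- with $a=1/(2k)$, under a density $e^{-U}$ with $\mathrm{Hess}\,U\ge k$;
- with $a=C/N$, under Haar measure on $SO(N)$ with the unnormalized Hilbert–Schmidt distance.

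We also need a functional calculus. Let $\mathcal A$ consist of the bounded real $C^1$ functions $h$ for which
$$\frac{h(s)-h(s')}{s-s'}=\int\chi(s)\tilde\chi(s')\,d\varpi(\chi,\tilde\chi).$$
Here $\varpi$ is a finite positive measure on pairs of real continuous functions bounded by 1. It may be taken symmetric in the pair. Let $\|h\|_{\mathcal A}$ be $\|h\|_\infty$ plus the infimum of the masses of such measures. This norm is submultiplicative, and Fourier inversion gives $\|h\|_{\mathcal A}\le\|h\|_\infty+C\int|\widehat{h'}|$. For symmetric $H,V$, taking matrix elements between eigenvectors gives
$$h(H)-h(V)=\int\chi(V)(H-V)\tilde\chi(H)\,d\varpi.\tag{5}$$
In particular $\|h(H)-h(V)\|_2\le\|h\|_{\mathcal A}\|H-V\|_2$.

&nbsp;

We begin with a single row. For symmetric $J$, let $p_J(dx)=Z(J)^{-1}e^{\langle x,Jx\rangle/2}p^{\otimes N}(dx)$. This measure is centered. Denote its covariance by $\Sigma(J)$.

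**Lemma 5.** *If $\|J\|=O(\delta)$, then $\|\Sigma(J)-1\|\le C\delta$. Under $p_J$, the variables $\langle v,x\rangle$ with $|v|=1$ are uniformly sub-Gaussian, and for $\|B\|\le1$,*
$$\mathbb E\exp\Big(\frac NC\Big|\frac{\langle x,Bx\rangle}N-\tau(B\Sigma(J))\Big|^2\Big)\le2.\tag{6}$$

*Proof.* We use a Gaussian decomposition, as in [13]. Let $\|J\|\le\delta'=O(\delta)$ and $A=J+2\delta'$. Let $\psi$ be the log-Laplace transform of the probability measure $p'\propto e^{-\delta't^2}p(dt)$. It is even, and its first four derivatives are bounded. Draw $y$ with density proportional to
$$\exp\Big[-\tfrac12\langle y,A^{-1}y\rangle+\sum_i\psi(y_i)\Big],\tag{7}$$
and then draw the $x_i$ independently from $p'$ tilted by $e^{y_ix_i}$. The resulting $x$ has law $p_J$. The potential in (7) has Hessian at least $1/(C\delta)$.

A convex 1-Lipschitz $g$ is sub-Gaussian given $y$. The map $y\mapsto\mathbb E[g|y]$ has gradient $\mathrm{Cov}(g,x|y)$, of norm at most $C$. Hence $g$ is sub-Gaussian under $p_J$. The real and imaginary parts of $\langle x,Bx\rangle$ are differences of convex functions that are $C\sqrt N$-Lipschitz on the cube, which gives (6).

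Finally, $\Sigma(J)=\mathbb E\,\mathrm{diag}\,\psi''(y)+\mathrm{Cov}\,\psi'(y)$. The second term has norm $O(\delta)$. So has the first term minus 1, since $\psi''(y_i)=1+O(\delta+y_i^2)$ and $\mathbb Ey_i^2=O(\delta)$. ∎

Given the other rows, a row $x$ has weight $e^{g(x)}$, where
$$g(x)=F(H)-F(V),\qquad H=V+\gamma xx^T/N,$$
and $V$ collects the other rows. Note that $\nabla g=2\delta\varphi'(H)x$, and $|g|\le CN$ for $|x|^2\le K^2N$. We show that $g$ is nearly quadratic.

Put $a(t)=\langle x,e^{itV}x\rangle/N$ and $\tilde a(t)=\langle x,e^{itH}x\rangle/N$, both bounded by $K^2$. Duhamel's formula gives $\tilde a=a+i\gamma\,a*\tilde a$, where $*$ is convolution between $0$ and $t$. Thus $a$ determines $\tilde a$. The same formula gives $\nabla g=j_a(V)x$, with the real function
$$j_a(s)=2\delta\varphi'(s)+2\delta\gamma\int\widehat{\varphi''}(t)\,\frac1t\int_0^te^{i(t-u)s}\,\tilde a(u)\,du\,dt.\tag{8}$$
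This defines $j_a$ whenever $a(t)=\tau(e^{itV}\Sigma)$ with $\Sigma\succeq0$ and $\tau(\Sigma)\le K^2$, since every such $a$ arises from some $x$.

For two such functions,
$$\tilde a-\tilde a_0=(1+i\gamma\tilde a*)(1+i\gamma\tilde a_0*)(a-a_0).$$
The operator on the right has norm at most $C(1+|t|)^2$ on $L^1$ and $L^2$ of the interval between $0$ and $t$. Let $\pi$ be the mixture of the uniform laws on these intervals with weight $(1+|t|)^2|\widehat{\varphi''}(t)|\,dt$. Its mass and first absolute moment are at most $L$, and
$$\|j_a\|_{\mathcal A}\le C\delta,\qquad\|j_a-j_{a_0}\|_\infty\le C\delta\int|a-a_0|\,d\pi.\tag{9}$$

**Lemma 6.** *For every $V$ there is $a_0$ such that $J=j_{a_0}(V)$ satisfies $a_0(t)=\tau(e^{itV}\Sigma(J))$. Moreover,*
$$g(x)=\mathrm{const}+\tfrac12\langle x,Jx\rangle+\mathcal R(x),\qquad|\mathcal R|\le C\delta N\int|a-a_0|^2d\pi.\tag{10}$$
*The law proportional to $e^gp^{\otimes N}$ has a density $\varrho$ with respect to $p_J$ satisfying $\|\varrho-1\|_{L^2(p_J)}\le C\delta$.*

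*Proof.* Let $(s_l,v_l)$ be the eigenpairs of $V$. Both $g$ and $a$ depend only on the weights $w_l=\langle v_l,x\rangle^2$, which range over the simplex $\sum w_l\le K^2N$. Brouwer's theorem, applied to $w\mapsto(\langle v_l,\Sigma(j_a(V))v_l\rangle)_l$, gives weights $w^0$ and hence $a_0$.

We have $\partial g/\partial w_l=j_a(s_l)/2$. Integrating along the segment from $w^0$ to $w$, with $a_u=a_0+u(a-a_0)$, gives
$$\mathcal R=N\delta\gamma\int_0^1du\int\widehat{\varphi''}(t)\,t^{-1}\big[(a-a_0)*(\tilde a_u-\tilde a_0)\big](t)\,dt .$$
Cauchy–Schwarz yields (10). By (6) and Jensen's inequality, $\mathbb E_{p_J}e^{|\mathcal R|/(C\delta)}\le2$, and the bound on $\varrho$ follows. ∎

&nbsp;

We next quantify localization. A *word* of length $m\ge1$ is an expression
$$\mathcal W(H)=S\,h_1(H)D_1h_2(H)\cdots D_{m-1}h_m(H),$$
where $\|h_l\|_{\mathcal A}\le1$, the $D_l$ are diagonal, and $\|S\|,\|D_l\|\le1$. The matrix $S$ has zero diagonal and at most one nonzero entry in each row. For $m=1$ we also allow $S$ to be diagonal with trace zero. Fix $\eta\in(0,1)$ and define
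$$\mathrm{score}(\mathcal W,H)=\frac{|\tau(\mathcal W(H))|}{4^m(\|S\|_2+\eta)},\qquad\Gamma(H)=\eta+\sup_{\mathcal W}\mathrm{score}(\mathcal W,H).$$
We need four properties.

(a) By (5), every score is 1-Lipschitz in $H$ for $\|\cdot\|_2$, and so is $\Gamma$.

(b) For $B=h_1(H)D_1\cdots h_m(H)$,
$$\Big(\frac1N\sum_i\max_{j\ne i}B_{ji}^2\Big)^{1/2}\le2\cdot4^m\,\Gamma(H),\qquad\|h_1(H)^\circ\|_2\le C\,\Gamma(H).$$
For the first bound, let $S^T$ keep one largest off-diagonal entry of each column of $B$. Then $S^TS$ is diagonal with entries at most 1, and $\tau(SB)=\|S\|_2^2$. For the second, take $S=h_1(H)^\circ/2$.

(c) All our matrices satisfy $\|H\|\le K^2N/\delta$. There is a set $\mathcal N$ of words of bounded length, with $\ln|\mathcal N|\le C_{\eta,\delta}N\ln N$, whose best score is at least $\Gamma(H)-2\eta$ for every such $H$. Indeed, a word of length $m$ scores at most $4^{-m}$. For bounded $m$, use uniform nets for the $D_l$ and for the 1-Lipschitz functions $h_l$, and a $\|\cdot\|_2$-net for each of the at most $N^N+1$ support patterns of $S$.

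(d) For such $H$ and Haar $O\in SO(N)$, we have $\mathbb P(\Gamma(O^THO)>3\eta)\le e^{-N^2/C_\eta}$ for large $N$. To see this, note that $\tau(\mathcal W(O^THO))$ has mean zero. For off-diagonal $S$ this follows by multiplying $O$ by diagonal sign matrices. For diagonal $S$ it follows from $\mathbb E\,O^Th(H)O=\tau(h(H))$. The function is $2m/\sqrt N$-Lipschitz in $O$, so concentration and a union bound over $\mathcal N$ apply.

Let $q(b)$ be the second moment of $p$ tilted by $e^{bt^2/2}$, and put $\sigma(b)=b+1/q(b)$. Then
$$q(0)=\sigma(0)=1,\qquad q'(0)=1+\kappa/2,\qquad\sigma'(0)=-\kappa/2 .$$
The function $q$ is always nondecreasing. Because $\kappa<0$, so is $\sigma$ near zero.

The next lemma has the form of the adaptive TAP equations [14], whose predictions have been proved in related settings for orthogonally invariant couplings [15]. We need it for deterministic couplings, with an error linear in $\Gamma$ and cubic in $\delta$.

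**Lemma 7.** *Let $J=j(V)$ with $\|j\|_{\mathcal A}=O(\delta)$, and write $\Sigma=\Sigma(J)$, $\Gamma=\Gamma(V)$. There is $b\in\mathbb R^N$ with $\|b\|_\infty\le C\delta$ such that*
$$\Sigma=(\sigma(b)-J)^{-1}+O_2(\delta^3\Gamma),\qquad\mathrm{diag}\,\Sigma=q(b)+O_2(\delta^3\Gamma),\qquad\|b^\circ\|_2\le C\delta\Gamma.\tag{11}$$

*Proof.* Fix $i$, and let $\Pi$ set coordinate $i$ to zero. For $|t|\le K$, let $\mathbf m(t)$ be the mean of $\Pi x$ when $x_i$ is set equal to $t$ in the weight defining $p_J$. Put $\epsilon_i=\sup_t|\mathbf m'''(t)|$. We claim that $\epsilon_i\le C$ and
$$\Big(N^{-1}\sum_i\epsilon_i^2\Big)^{1/2}\le C\delta^3\Gamma.\tag{12}$$

We compute responses dynamically, in the spirit of [16]. The law (7) is stationary for $d\bar y=(-\bar y+A\psi'(\bar y))\,du+\sqrt{2A}\,d\mathcal B$, where $\mathcal B$ is a Brownian motion. Setting $x_i=t$ replaces $\psi(y_i)$ by $ty_i$. The two stationary solutions driven by the same noise satisfy
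$$\bar y=y_0+\mathcal K\psi'(\bar y),\qquad y=y_0+\mathcal K(te_i+\Pi\psi'(y)),$$
where $y_0$ is an Ornstein–Uhlenbeck process and
$$(\mathcal Kz)(u)=\int_{-\infty}^ue^{u'-u}Az(u')\,du'.$$
The operator $\mathcal K$ has norm $O(\delta)$ on bounded paths, so both equations are contractions. Hence $y$ is smooth in $t$, and $|y-\bar y|\le C\delta$ at all times. Also $\mathbf m(t)=\mathbb E\,\Pi\psi'(y)$.

Let $z,z',z''$ be the first three $t$-derivatives of $y$. Put $\zeta=\Pi z$ and $D=\Pi\,\mathrm{diag}\,\psi''(y)$. With coordinatewise products,
$$z=\mathcal K(e_i+Dz),\qquad z'=\mathcal K(Dz'+\psi'''\zeta^2),\qquad z''=\mathcal K(Dz''+\mathbf r),$$
where $\mathbf r=\psi''''\zeta^3+3\psi'''\zeta z'$. Thus $|z|\le C\delta$, $|z'|\le C\delta^2$ and $|\mathbf r|\le C\delta^2|\zeta|_\infty$. Since $\mathbf m'''=\mathbb E(Dz''+\mathbf r)$, stationarity gives
$$|\mathbf m'''|\le C\delta^2\,\mathbb E|\zeta|_\infty.$$

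Now let $\bar D=\mathrm{diag}\,\psi''(\bar y)$ and rewrite the equation for $z$ as
$$z=\sum_{l\ge0}(\mathcal K\bar D)^l\mathcal K\big[(1-\bar D_{ii}z_i)e_i+(D-\bar D)\zeta\big].$$
Since $|(D-\bar D)\zeta|\le C\delta|\zeta|_\infty$, we obtain
$$\mathbb E|\zeta|_\infty\le C\delta^2\,\mathbb E|\zeta|_\infty+C\sum_{l\ge0}\mathbb E\max_{j\ne i}\big|(A\bar D(u_1)A\cdots\bar D(u_l)A)_{ji}\big|,$$
where $0>u_1>u_2>\cdots$ have independent exponential spacings. The matrices on the right depend on neither $i$ nor $t$. By (b), the root mean square over $i$ of the $l$-th term is at most $(C\delta)^{l+1}\Gamma$. This proves (12).

The function $\mathbf m$ is odd, so $\mathbf m''(0)=0$ and $\mathbf m'(t)=w+O(\epsilon_i)$, where $w=\mathbf m'(0)$. Also $\mathbf m'(t)$ is the conditional covariance of $\Pi x$ with $\langle Je_i,\Pi x\rangle$. Set $b_i=J_{ii}+\langle Je_i,w\rangle$. The law of $x_i$ is then proportional to $e^{b_it^2/2+O(\epsilon_i)}p(dt)$. Conditioning on $x_i$ gives, up to Euclidean errors $O(\epsilon_i)$,
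$$\Sigma e_i=q(b_i)(e_i+w),\qquad\Sigma Je_i=b_iq(b_i)(e_i+w)+w .$$
Therefore $\Sigma(\sigma(b)-J)e_i=e_i+O(\epsilon_i)$, and (12) yields the first two estimates in (11).

For the third, put $G_J(b)=\mathrm{diag}(\sigma(b)-J)^{-1}-q(b)$. Since $\sigma'(0)+q'(0)=1$, the resolvent identity gives, for arguments of operator norm $O(\delta)$,
$$G_J(b)-G_{J'}(b')=-(b-b')+O_2\big(\delta\|b-b'\|_2+\|J-J'\|_2\big).\tag{13}$$
Take $J'=J$ and $b'=\tau(b)$. Then $(\sigma(b')-J)^{-1}$ is a constant plus a function of $V$ with $\mathcal A$-norm $O(\delta)$. Property (b) gives $G_J(b')^\circ=O_2(\delta\Gamma)$, and centering (13) finishes the proof. ∎

We record two consequences. First, the scalar $\beta=\tau(b)$ satisfies
$$\Sigma=(\sigma(\beta)-J)^{-1}+O_2(\Gamma),\qquad\tau(\Sigma)=q(\beta)+O(\Gamma).\tag{14}$$

Second, consider the closed system
$$\Sigma=(\sigma(b)-j_a(V))^{-1},\qquad\mathrm{diag}\,\Sigma=q(b),\qquad a(t)=\tau(e^{itV}\Sigma).\tag{15}$$
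It has a solution with $\|b\|_\infty=O(\delta)$. Indeed, with $J=j_a(V)$, the map $(b,\Sigma)\mapsto(b+G_J(b),(\sigma(b)-J)^{-1})$ preserves the set $\{\|b\|_\infty\le C\delta,\ \Sigma\succeq0,\ \tau(\Sigma)\le K^2\}$, so Brouwer's theorem applies.

The system is also stable. Suppose that $(b,\Sigma)$ and $(b',\Sigma')$, within $O(\delta)$ of $(0,1)$ in operator norm, solve it for $V$ and $V'$ with errors $O_2(e)$ in the first two equations. By (9),
$$\|J-J'\|_2\le C\delta\big(\|\Sigma-\Sigma'\|_2+\|V-V'\|_2\big).$$
Together with (13) and the resolvent identity, this gives
$$\|b-b'\|_2+\|\Sigma-\Sigma'\|_2\le C\big(e+\|V-V'\|_2\big).\tag{16}$$
So the exact solution $b(V)$ is unique and Lipschitz. As in Lemma 7, $\|b(V)^\circ\|_2\le C\delta\Gamma(V)$. The proof of (16) also works for scalar $b$, with diag replaced by $\tau$.

We can now bound the cost of rotating a row. Let $\mathcal Z(V)=\int e^g\,dp^{\otimes N}$ and $\mathcal Z_{\rm rot}(V)=\mathbb E_O\,\mathcal Z(O^TVO)$.

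**Lemma 8.** *Uniformly for $\|V\|\le K^2N/\delta$, we have $|\ln\mathcal Z(V)-\ln\mathcal Z_{\rm rot}(V)|\le CN\Gamma(V)+o(N)$.*

*Proof.* Let $J$ be as in Lemma 6, and put $e=\Gamma(V)+\Gamma(O^TVO)$. By the trace of (13), the relations (14) determine $\beta$ from the spectrum of $J$, up to $O(\Gamma)$. Hence
$$O\,\Sigma(uO^TJO)\,O^T=\Sigma(uJ)+O_2(e),\qquad0\le u\le1.$$
Since $\ln Z(J)=\frac N2\int_0^1\tau(J\Sigma(uJ))\,du$, we get $\ln Z(O^TJO)=\ln Z(J)+O(Ne)$.

By (6) and (10), the mean of $|\mathcal R(Ox)|$ under $p_{O^TJO}$ is at most $C+CNe$. Jensen's inequality then gives $\ln\mathcal Z(O^TVO)\ge\ln\mathcal Z(V)-CNe-C$. Exchanging the two matrices gives the reverse bound. Now use (d), $\Gamma\ge\eta$ and $|\ln\mathcal Z|\le CN$. ∎

&nbsp;

We come to the central step. For $0\le k_0\le M$, keep the first $k_0$ rows and rotate each later row by an independent Haar matrix $O_k\in SO(N)$. Call the resulting rows $x_k$, and let $\mathbb Q_{k_0}$ be the joint law tilted by $e^F$.

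**Lemma 9.** *There is $R=O(1)$ such that $\mathbb Q_{k_0}(\|H\|>R)\le e^{-N}$. Moreover,*
$$\limsup_{N\to\infty}\ \max_{k_0}\ \mathbb E_{\mathbb Q_{k_0}}\Gamma(H)\le12\eta .$$

The proof rests on the rotation invariance of $F$. It leads to an approximate form of Voiculescu's characterization of freeness by a vanishing liberation gradient [17].

*Proof.* Write $\Gamma=\Gamma(H)$. Here $o(1)$ denotes a quantity that tends to zero in $L^1$, uniformly in $k$ and $k_0$, at fixed $\eta$, $\delta$ and limiting aspect ratio.

*Step 1: conditional laws.* Let $V_k=H-\gamma x_kx_k^T/N$, so that $\|H-V_k\|_2=O(N^{-1/2})$. Let $\mathcal G_k$ be generated by the other rows and by $O_k$, with $O_k=1$ for $k\le k_0$. Apply Lemma 6 to $O_k^TV_kO_k$, choose the fixed point measurably, and rotate back. This gives $\mathcal G_k$-measurable matrices $J_k$ and $\Sigma_k$. For $\mathcal G_k$-measurable $B$ with $\|B\|\le1$, Lemmas 5 and 6 and Cauchy–Schwarz give
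$$\mathbb Q_{k_0}\big(|\langle x_k,Bx_k\rangle/N-\tau(B\Sigma_k)|>t\ \big|\ \mathcal G_k\big)\le Ce^{-Nt^2/C}.\tag{17}$$

The same lemmas give, for unit $v$,
$$\mathbb E\big[e^{\pm\delta(\langle v,x_k\rangle^2-1)}\,\big|\,\mathcal G_k\big]\le e^{C\delta^2}.$$
Iterate over $k$, take a union bound over a $1/4$-net of the sphere with at most $9^N$ points, and use $M\delta^2\ge N/2$. This proves the bound on $\|H\|$. It proves the same bound for
$$H_1=\frac1{M\delta}\sum_{k\le k_0}(x_kx_k^T-1).$$
Both norms are always bounded by a multiple of $N$, so the exceptional events contribute $o(1)$ below.

*Step 2: choice of test objects.* We want to test (17) against objects that depend on all rows. We therefore select them by the exponential mechanism of [18]. Given the rows, draw independently:

- a word $\mathcal W\in\mathcal N$, with probability proportional to $\exp[N^{5/4}\,\mathrm{score}(\mathcal W,H)]$;
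- a matrix $\Lambda$ from a minimal $N^{-1}$-net of the traceless diagonal matrices of norm at most 1, with probability proportional to $\exp[-N^{5/4}\|\Lambda-\sigma(b(H))^\circ\|_2]$.

The logarithms of both cardinalities are $o(N^{5/4})$. Hence
$$\mathbb E\,\mathrm{score}(\mathcal W,H)\ge\mathbb E\Gamma-2\eta-o(1),\qquad\|\Lambda-\sigma(b(H))^\circ\|_2=o(1).\tag{18}$$
By (a) and (16), changing one row changes the selection probabilities by a factor at most $e^{CN^{3/4}}$. So (17) survives conditioning on $(\mathcal W,\Lambda)$, up to that factor. Consequently
$$\langle x_k,Bx_k\rangle/N=\tau(B\Sigma_k)+o(1)\tag{19}$$
for bounded $B$ measurable with respect to $(\mathcal G_k,\mathcal W,\Lambda)$. By Fubini, (19) extends to integrals of such matrices against measures of bounded mass determined by $\mathcal W$. The integrands may carry bounded scalar factors that depend on $x_k$. We call all these matrices *admissible*.

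We next claim that
$$\Sigma_k^{-1}+J_k=\sigma_k+\mathbf 1_{k\le k_0}\Lambda+E_k,\qquad\|E_k\|_2\le C\delta^3\Gamma+o(1),\tag{20}$$
with $\sigma_k$ a bounded scalar and $E_k$ symmetric. For $k\le k_0$ this follows from (11), (16) and (18). For $k>k_0$, the conditional density of $O_k$ given the other rows is at most $e^{CN}$. Thus (d) and (14) apply, with $\eta$ replaced by any smaller positive number, and give $\|E_k\|_2=o(1)$.

We also have $\|\Lambda\|_2\le C\delta\Gamma+o(1)$. Since $\sigma$ and $q$ are both nondecreasing, $\tau(\sigma(b)^\circ q(b))\ge0$. Therefore (16) gives
$$\tau(\Lambda\Sigma_k)\ge-C\delta^4\Gamma^2+o(1)\qquad(k\le k_0).\tag{21}$$

*Step 3: the rotation identity.* Let $B$ be a bounded antisymmetric random matrix. Suppose that $Bx_k=\tilde B_kx_k$ for every $k$, where $\tilde B_k=B_k+\gamma B_k'$, both terms are admissible, and $B_k$ is antisymmetric.

The matrix $T=2\delta\varphi'(H)$ commutes with $W$, so
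$$\sum_k\langle Tx_k,Bx_k\rangle=M\,\mathrm{tr}(BWT)=0.$$
By (8), (9) and (17), $|Tx_k-J_kx_k|/\sqrt N=o(1)$. Hence
$$\frac{\langle Tx_k,Bx_k\rangle}N=\tau(J_k\tilde B_k\Sigma_k)+o(1)=-\gamma\,\tau(B_k')+\tau\big((\Sigma_k^{-1}+J_k)\tilde B_k\Sigma_k\big)+o(1).$$
Insert (20). By (19), the scalar part contributes $\sigma_k\langle x_k,Bx_k\rangle/N+o(1)=o(1)$, and $\Lambda$ contributes $\langle x_k,\Lambda Bx_k\rangle/N+o(1)$.

For the error term, note that $\tau(E_kB_k)=0$ and $\|\Sigma_k-1\|\le C\delta$. So this term is at most $C\|E_k\|_2(\delta\|B_k\|_2+\gamma\|B'_k\|_2)$. Set $Y=H_1\Lambda-\Lambda H_1$. Averaging over $k$, we arrive at
$$\frac\gamma M\sum_k\tau(B_k')=\frac\delta2\,\tau(BY)+O\Big(\frac{\delta^3\Gamma}M\sum_k\big(\delta\|B_k\|_2+\gamma\|B_k'\|_2\big)\Big)+o(1).\tag{22}$$

*Step 4: the commutator is small.* Take $B=Y$, and let $B_k$ be $Y$ with the term $\gamma x_kx_k^T/N$ removed from $H_1$ if it is present. Then $B_k'=0$ for $k>k_0$, while for $k\le k_0$,
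$$B_k'=\langle x_k,\Lambda x_k\rangle/N-\Lambda|x_k|^2/N,\qquad\tau(B_k')=\tau(\Lambda\Sigma_k)+o(1).$$
Since $\tau(Y^2)=-\|Y\|_2^2$, (21) and (22) give
$$\delta\|Y\|_2^2\le C\delta^4\Gamma\|Y\|_2+C\gamma\delta^4\Gamma^2+o(1).$$
As $\gamma\delta=c$, this means
$$\frac\delta c\|Y\|_2\le C\Big(\frac{\delta^4}c+\frac{\delta^2}{\sqrt c}\Big)\Gamma+o(1)\le C\varepsilon^2\Gamma+o(1).\tag{23}$$

*Step 5: contraction.* Take $B=\mathcal W(H)-\mathcal W(H)^T$, and let $B_k$ be the same expression at $V_k$. Split the word at its $l$-th function as $\mathcal W=P_lh_lQ_l$. By telescoping and (5), with measures $\varpi_l$ of mass at most 2,
$$B_k'=\sum_{l=1}^m\int\Big[(P_l\chi)(V_k)\frac{\langle x_k,(\tilde\chi Q_l)(H)x_k\rangle}N-(Q_l^T\chi)(V_k)\frac{\langle x_k,(\tilde\chi P_l^T)(H)x_k\rangle}N\Big]d\varpi_l .$$
Each $P_l$ begins with $S$, and $|S^Tx_k|^2/N\le2\|S\|_2^2+o(1)$ by (19). Hence $\|B_k\|_2+\|B'_k\|_2\le Cm\|S\|_2+o(1)$.

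In $\tau(B_k')$ we may replace $V_k$ by $H$. Then use $M^{-1}\sum_kx_kx_k^T=1+\delta H$. The terms coming from the identity cancel, by the symmetry of $\varpi_l$. In the remaining terms, the divided difference of $h_l$ is multiplied by $s'-s$. Thus
$$\frac1M\sum_k\tau(B_k')=\delta\,\mathcal L+o(1),\qquad\mathcal L=\sum_{l=1}^m\big[\tau(P_l)\tau(h_lQ_l)-\tau(P_lh_l)\tau(Q_l)\big],$$
with everything evaluated at $H$. Divide (22) by $\gamma\delta=c$ and use (23). This gives
$$|\mathcal L|\le Cm\,\varepsilon^2\,\Gamma\,\|S\|_2+o(1).$$

The last term of $\mathcal L$ is $-\tau(\mathcal W)$, and the first vanishes because $\tau(S)=0$. For $l<m$, $P_lh_l$ is a word of length $l$. For $l\ge2$, $\tau(P_l)$ is the trace of a word of length $l-1$, with $S$ replaced by $D_{l-1}S$. The accompanying factors have modulus at most 1. Therefore
$$|\tau(\mathcal W)|\le|\mathcal L|+2\sum_{l=1}^{m-1}4^l\,\Gamma\,(\|S\|_2+\eta),$$
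and so $\mathrm{score}(\mathcal W,H)\le(\frac23+C\varepsilon^2)\Gamma+o(1)$. Choose $\varepsilon$ with $C\varepsilon^2\le\frac16$ and compare with (18). ∎

*Proof of Proposition 4.* Let $\Xi_{k}$ be the normalizing constant of $\mathbb Q_{k}$. By Jensen's inequality, $\ln(\Xi_k/\Xi_{k-1})$ lies between the means of $\ln[\mathcal Z(V_k)/\mathcal Z_{\rm rot}(V_k)]$ under $\mathbb Q_{k-1}$ and under $\mathbb Q_k$. Lemmas 8 and 9 bound these means in absolute value by $CN\eta+o(N)$. Sum over $k$ and let $\eta\to0$. We obtain
$$\ln\mathbb Ee^F=\ln\Xi_0+o(N^2).$$

It remains to compute $\Xi_0$, in which all rows are rotated. Before tilting, the numbers $d_k=|x_k|^2/N$ are independent of each other and of the directions, and they obey Cramér's theorem with rate $\mathcal J$.

Under $\mathbb Q_0$ they are nearly equal. Indeed, by (d) and (17), with probability tending to one we have, for all $k$ simultaneously, (14) with error $O(\eta)$ and $|d_k-\tau(\Sigma_k)|\le\eta$. The scalar form of (16) then gives $\max_{k,l}|d_k-d_l|\le C\eta$. So at least half of $\Xi_0$ comes from the event that $\|H\|\le R$ and all $d_k$ are within $C\eta$ of some point $m$ in a finite grid of $[1-R\delta,1+R\delta]$.

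Give the same directions independent $\chi_N$-distributed lengths. This produces Gaussian rows, whose covariance matrix $W_G$ is independent of the $d_k$. With probability tending to one, all their squared lengths lie in $N[1-\eta,1+\eta]$. On both events together,
$$(1-C\eta)W\preceq mW_G\preceq(1+C\eta)W,\qquad|\tau(W_G)-1|\le\eta.\tag{24}$$
Replacing $W$ by $mW_G$ then changes $F$ by at most $C_{c,\delta}\eta N^2$. Apply Cramér's upper bound to the $M$ lengths, and the upper bound for (1) to $W_G$, whose spectrum is now confined to a compact interval. Let $\eta\to0$. Compactness and lower semicontinuity give the upper bound in (4), with the supremum restricted to measures on $[1-R\delta,1+R\delta]$.

Conversely, let $\mu$ have compact support, mean $m$ and $I_\xi(\mu)<\infty$. With probability at least $e^{-N^2I(\tilde\mu)-o(N^2)}$, the spectrum of $W_G$ is bounded and as close to $\tilde\mu$ as we wish. Given this spectrum, the squared length of each Gaussian row has the law of $M\sum_{l\le N}\lambda_lu_l^2$, with $u$ uniform on the unit sphere of $\mathbb R^M$. With conditional probability tending to one, all these squared lengths lie in $N[1-\eta,1+\eta]$. Independently, all $d_k$ are within $\eta$ of $m$ with probability at least $e^{-MN\mathcal J(m)-o(N^2)}$. Then (24) holds again, and the lower bound follows. ∎

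&nbsp;

We now pass from the free energy to probabilities. From here on, $c$ is again the limiting ratio.

**Corollary 10.** *Assume (2). Given $L$, let $\varepsilon$ be small enough, let $c^{1/2}\le\delta\le\varepsilon c^{1/4}$, and let $\varphi\in\mathcal C_L$. Suppose that the maximizer $\mu_*$ of $\int f\,d\mu-I(\mu)$ has compact support in $(0,\infty)$ and mean one. Then the limit (4) equals $\int f\,d\mu_*-I(\mu_*)$, and $\mu_N\to\mu_*$ in probability under the tilted law.*

*Proof.* Use Proposition 4 with $L+1$. Since $\mathrm{Var}\,\xi^2<2$, we have $\mathcal J\ge\mathcal J_G$ near 1. Hence $I_\xi\ge I$ for measures on $[1-R\delta,1+R\delta]$, while $I_\xi(\mu_*)=I(\mu_*)$. This identifies the limit, and shows that $\mu_*$ is the only maximizer of (4) on that interval.

For $\varphi_1\in C_c^\infty$, the limit (4) for $\varphi+t\varphi_1$ is thus a maximum over a compact set, with a unique maximizer at $t=0$. It is therefore differentiable at $t=0$. The exponential Chebyshev inequality gives the convergence of $\tau(\varphi_1(H))$ to its value under $\mu_*$. ∎

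For both applications we use the variable $s=(\lambda-1)/\delta$ and put $\vartheta=c/\delta^2\le1$. Then
$$\hat I(\mu):=\vartheta I(\mu)=\int U\,d\mu-\frac\vartheta2\iint\ln|s-s'|\,d\mu\,d\mu-\text{const},$$
where
$$U(s)=\frac{\delta s-(1-c)\ln(1+\delta s)}{2\delta^2},\qquad s>-1/\delta .$$
The function $U$ is convex. As $\varepsilon\to0$ it converges to $s^2/4$, with all derivatives, locally uniformly.

Let $u_\mu(z)=\int\ln|z-s'|\,d\mu(s')$. We use the classical description of equilibrium measures [19]. For a confining continuous potential $U-\varphi$, the functional $\hat I-\int\varphi\,d\mu$ has a unique minimizer, which has compact support and no atoms. Among compactly supported measures of finite energy, it is characterized by the existence of a constant $\ell$ such that
$$U-\varphi-\vartheta u_\mu\ge\ell\ \text{ outside a set of zero capacity},\qquad U-\varphi-\vartheta u_\mu\le\ell\ \text{ on }\mathrm{supp}\,\mu.\tag{25}$$

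*Proof of Theorem 1.* The function $u_\nu$ is smooth. For small $\varepsilon$, we have $U-\vartheta u_\nu\ge0$ outside a fixed interval containing $\mathrm{supp}\,\nu$. Let $\varphi$ be $U-\vartheta u_\nu$ times a fixed smooth cutoff that equals 1 on this interval. Then $\varphi\in\mathcal C_L$, with $L$ depending only on $\nu$, and $\nu$ satisfies (25) with $\ell=0$.

Corollary 10 applies with $\mu_*=\nu_\delta$. On a small ball around $\nu_\delta$, $F/N^2$ is close to $\int f\,d\nu_\delta$, and the ball has tilted probability tending to one. Undoing the tilt gives both bounds. ∎

For the explained variance, the natural potential has a kink. The point is that the pulled charges detach from the others, so the kink falls in a gap and can be rounded at no cost.

*Proof of Theorem 2.* Constants now depend on $\alpha$ and $r$. Take $\delta=(\rho-\alpha)/r$. The constraint defining $\Phi$ reads $\mathcal T(\mu)\ge r$, where
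$$\mathcal T(\mu)=\min_t\int\phi_t\,d\mu,\qquad\phi_t(s)=\alpha t+(s-t)_+-\rho s .$$
The minimum is attained when $\mu((t,\infty))=\alpha$. The functional $\mathcal T$ is concave, and it is 1-Lipschitz for the Wasserstein distance $W_2$. Fix a centered uniform law $\mu_1$ with $\mathcal T(\mu_1)=r+1$. Since $U(s)-\ln(1+|s|)\ge-C$, we have $\hat I(\mu_1)\le\theta_1$ for a constant $\theta_1$.

*The optimal spectrum.* For $0\le\theta\le\theta_1$, let $\mu_{\theta,t}$ be the equilibrium measure for $\varphi=\theta\phi_t$. Compare (25) at a point $s$ of its support with the average of (25) over $[-1,1]$. This gives
$$U(s)\le\theta_1|s|+\ln(1+|s|)+C.$$
For small $\varepsilon$, all supports therefore lie in a fixed interval $[-R_1,R_1]$. By uniqueness and compactness, $\mu_{\theta,t}$ is continuous in $t$. As it has no atoms, we can choose $t\in[-R_1,R_1]$ with $\mu_{\theta,t}((t,\infty))=\alpha$. The resulting measure $\mu^\theta$ is the unique minimizer of $\hat I-\theta\mathcal T$, and it is continuous in $\theta$.

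The measure $\mu^0$ is the rescaled MP law, so $\mathcal T(\mu^0)\le(r+r_\alpha)/2$ for small $\varepsilon$. Comparison with $\mu_1$ gives $\mathcal T(\mu^{\theta_1})\ge r$. Choose $\theta$ with $\mathcal T(\mu^\theta)=r$, and put $\mu_*=\mu^\theta$. Then $\mu_*$ attains $\Phi(\alpha,\rho)$. The constraint is invariant under dilations of $\lambda$, so by (3) the mean of $\lambda$ under $\mu_*$ is one.

*A lower bound on $\theta$.* Under linear interpolation of quantile functions, the interaction term of $\hat I$ is convex. Also $U''\ge1/4$ on $[-R_1,R_1]$. Hence
$$\tfrac18\big(r-\mathcal T(\mu^0)\big)^2\le\tfrac18W_2(\mu_*,\mu^0)^2\le\hat I(\mu_*)\le\theta\big(r-\mathcal T(\mu^0)\big),$$
and so $\theta\ge(r-r_\alpha)/16$.

*The gap.* Write $u=u_{\mu_*}$ and $\mathcal V=U-\theta\phi_t$. The constant $\ell$ in (25) is bounded: from above by averaging over $[-1,1]$, and from below by evaluating at a point of the support.

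For $0<y<1$, $u(t+iy)$ is the Poisson integral of $u$. For almost every $s$ with $|s-t|\le1$,
$$\vartheta u(s)+\ell\le\mathcal V(s)=\mathcal V(t)+\text{const}\cdot(s-t)-\tfrac\theta2|s-t|+O(|s-t|^2).$$
Elsewhere $\vartheta u(s)+\ell\le C+\ln(1+|s|)$. Integrating against the Poisson kernel,
$$\vartheta u(t+iy)+\ell\le\mathcal V(t)-\frac\theta\pi\,y\ln\frac1y+Cy .$$
For $|s-t|\le y^2$ we have $u(s)\le u(s+iy)\le u(t+iy)+y$. So for a fixed small $y$,
$$\mathcal V-\vartheta u-\ell\ge y\qquad\text{on }[t-y^2,t+y^2].$$
In particular, $\mu_*$ has no mass there.

Let $\varphi$ be the convolution of $\theta\phi_t$ with a smooth even probability density supported in $[-y^2,y^2]$. Then $0\le\varphi-\theta\phi_t\le\theta_1y^2\le y$, and the difference vanishes outside the gap. Thus $\mu_*$ still satisfies (25) for $\varphi$, and $\int\varphi\,d\mu_*=\theta r$. Moreover $\varphi\in\mathcal C_L$, with $L$ depending only on $\alpha$ and $r$. Corollary 10 applies.

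*The two bounds.* The share of the variance carried by a top fraction is an increasing concave function of that fraction, and $\tau(W)\le K^2$. So $\rho_n\ge\rho$ implies $\mathcal T(\mu_N)\ge r-o(1)$, and hence $\tau(\varphi(H))\ge\theta r-o(1)$. Markov's inequality gives
$$\limsup N^{-2}\ln\mathbb P(\rho_n\ge\rho)\le-I(\mu_*)=-\Phi(\alpha,\rho).$$

For the lower bound, repeat the construction with $\rho'$ slightly above $\rho$, which is allowed after halving $\varepsilon$. Under the corresponding tilted law, the spectrum is bounded and converges to the optimizer, so $\rho_n\to\rho'$ in probability. Undoing the tilt gives the lower bound $-\Phi(\alpha,\rho')$. Finally, mixing $\mu_*$ with a small amount of $\mu_1$ makes the constraint strict at arbitrarily small cost. Hence $\Phi(\alpha,\rho')\to\Phi(\alpha,\rho)$ as $\rho'\downarrow\rho$. ∎

&nbsp;

It remains to show that pairing the features eventually beats the Coulomb gas.

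*Proof of Theorem 3.* Write $\rho=(1+t)/2$. Give two entries $x,y$ the density $1+u$ with respect to $p\otimes p$, where
$$u=txy+\tfrac12t^2(x^2-1)(y^2-1).$$
For small $t$ this density is positive. Both marginals are $p$, and the correlation is $t$. By symmetry, up to $O(t^5)$,
$$\mathbb Eu^2=t^2+\tfrac14(2+\kappa)^2t^4,\qquad\mathbb Eu^3=\tfrac32(2+\kappa)^2t^4,\qquad\mathbb Eu^4=(3+\kappa)^2t^4.$$
The relative entropy of the pair is therefore
$$\mathcal D(t)=\frac{\mathbb Eu^2}2-\frac{\mathbb Eu^3}6+\frac{\mathbb Eu^4}{12}+O(t^5)=-\frac12\ln(1-t^2)-\frac{\kappa^2t^4}{24}+O(t^5).$$

Use this law independently for the pairs $(X_{k,2j-1},X_{k,2j})$, with a parameter $t'$ slightly above $t$. Let $P$ project onto the span of the vectors $e_{2j-1}+e_{2j}$. By the law of large numbers, $\tau(PW)\to(1+t')/2$ and $\tau(W)\to1$. Ky Fan's maximum principle then gives $\rho_n\ge\rho$ with probability tending to one. By the entropy inequality, letting $t'\downarrow t$,
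$$\liminf N^{-2}\ln\mathbb P(\rho_n\ge\rho)\ge-\frac{\mathcal D(t)}{2c}.$$

On the other hand, by (3) the infimum $\Phi(\frac12,\rho)$ may be taken over measures of mean one. Jensen's inequality on the upper and lower halves of such a measure gives $\int\ln\lambda\,d\mu\le\frac12\ln(1-t^2)$. Jensen's inequality also gives $\iint\ln|\lambda-\lambda'|\,d\mu\,d\mu\le\ln2$. Testing (1) on the uniform law on $[1-\sqrt c,1+\sqrt c]$ shows that the constant in (1) is at most $\frac1{2c}+\frac14\ln\frac1c+C$. Therefore
$$\Phi(\tfrac12,\rho)-\frac{\mathcal D(t)}{2c}\ge\frac{\kappa^2t^4/48-Ct^5}c-\frac14\ln\frac1c-C .$$
This is positive in the stated range once $C_*$ is large. ∎

In conclusion, for tall data with bounded symmetric entries of negative excess kurtosis, the Wishart Coulomb gas gives the exact exponential rate of smooth rearrangements of the whole spectrum at fixed mean. It also gives the exact rate for unusually effective compression by a fixed fraction of the components. This holds at fixed aspect ratio, from the Marchenko–Pastur scale $c^{1/2}$ up to a small multiple of $c^{1/4}$, and the exponent $1/4$ cannot be improved in general. We have not proved a full large deviation principle. Hard-wall constraints, nearly square matrices and the rate beyond the pairing transition lie outside these results.
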